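# Equivalence of second order optimality conditions for bang–bang control problems with curved control sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** For bang–bang controls with values in a polyhedron, Osmolovskii and Maurer (2005) identified the quadratic form of the control problem with the Hessian of the problem of optimizing the switching times. We extend this result to compact convex control sets that are locally diffeomorphic to polyhedra, such as balls and cylinders, and to piecewise Lipschitz controls that stay in one stratum between finitely many switchings. The Legendre form may then degenerate at the switching times. The quadratic form acquires a new switching term, and the induced problem allows jumps of the state. Suppose that some multiplier is regular, which excludes singular arcs and simultaneous switchings, and satisfies a Goh-type equality at the switching times. Then three properties are equivalent: coercivity of the quadratic form, a finite-dimensional positivity condition for induced problems, and quadratic growth with respect to the primitive of the control variation. Each implies a strict strong minimum. Neither normality nor uniqueness of the multiplier is assumed.

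**Keywords:** bang–bang control, broken extremal, non-polyhedral control set, second order conditions, induced optimization problem, Goh condition.

## 1. Introduction

We consider control problems that are linear in the control and have mixed endpoint constraints of equality and inequality type. For a polyhedral control set there are two second order tests for a bang–bang control. The first uses Osmolovskii's quadratic form on the critical cone; see Milyutin and Osmolovskii (1998). The second, due to Agrachev, Stefani and Zezza (2002), uses the *induced problem*, whose variables are the switching times and the initial point. Osmolovskii and Maurer (2005, Theorems 4.4–4.6; proofs in 2007) showed that the two quadratic forms coincide, and thus expressed necessary and sufficient conditions through the induced problem. Poggiolini and Spadini (2011) treated a double switching for a box.

Curved control sets are admitted by the general theory of broken extremals; see Osmolovskii (2011), Osmolovskii and Maurer (2012), and Agrachev and Motta (2026). The sufficient conditions there need a nondegenerate Legendre form on both sides of each switching. If the control set is a ball, this fails at every switching, because the switching function passes through zero. For the time-optimal problem with a ball, Agrachev and Biolo (2019) proved optimality of short broken extremals in special cases: for a contact distribution in dimension three, and under assumptions which make the adjoint vector annihilate the brackets of the control fields. Caillau and Orieux (2019) gave sufficient conditions for time-optimality with a disc in terms of one-sided limits of Jacobi fields.

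Our purpose is to extend the theorems of Osmolovskii and Maurer to curved control sets without assuming that the Legendre form is nondegenerate at the switchings, and to prove a converse of the sufficient condition. A literal extension is false (Section 6.1). Three changes are made.

- The term $D^k\bar\xi_k^2$ of the quadratic form is replaced by $D^k\xi_k^-\xi_k^+$, a product of two one-sided shifts.
- The induced problem contains jumps of the state and finitely many tangential variations of the control.
- Only multipliers satisfying a Goh-type equality at the switching times are used.

For polyhedra these changes disappear.

Several tools are borrowed. The integral transformation and the use of loop variations come from the theory of singular arcs (Goh, 1966), as does the order $\gamma$ (Dmitruk, 1977). The violation function comes from Levitin, Milyutin and Osmolovskii (1978). Moving switching times by a change of time is standard; see, e.g., Agrachev and Motta (2026). The reduction to broken Jacobi fields follows Morse.

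Section 2 states the problem and defines regular multipliers. Section 3 introduces the critical cone and the quadratic form. The main results are formulated in Section 4 and proved in Section 5. Section 6 contains an example and an application to time-optimal control with a ball.

## 2. Bang–bang control problems with curved control sets

### 2.1. The main problem

Let $\Delta=[t_0,t_1]$ be fixed; variable intervals are discussed in Section 4.3. With $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $p=(x(t_0),x(t_1))$, the *main problem* is

$$J(p)\to\min,\qquad F(p)\le0,\qquad K(p)=0,\tag{1}$$

$$\dot x=f(t,x,u)=a(t,x)+B(t,x)u,\qquad u(t)\in U.\tag{2}$$

The functions $J,F,K,a,B$ are of class $C^2$, and controls are measurable.

The set $U$ is a *curved polyhedron*. This means that $U$ is compact and convex, and that each of its points is the centre of a $C^\infty$ chart $u=\Phi(v,\nu)$ in which $U=\{\nu\in\mathcal C\}$ for a pointed polyhedral cone $\mathcal C$. The germ $\{\nu=0\}$ does not depend on the chart and is called the *stratum* of the point. Examples are bounded convex polyhedra, balls, compact convex sets given by smooth inequalities with independent active gradients, and products of such sets.

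Fix an admissible pair $(\hat x,\hat u)$ with endpoints $\hat p$. Suppose that $\hat u$ jumps exactly at the points of $\hat\theta=\{\hat\tau_1,\dots,\hat\tau_s\}$, where $t_0=\hat\tau_0<\hat\tau_1<\dots<\hat\tau_{s+1}=t_1$. We assume that on each closed arc $\Delta_i=[\hat\tau_{i-1},\hat\tau_i]$ the control is Lipschitz and takes values in a submanifold $S_i\subset U$ which coincides, near each $\hat u(t)$, with the stratum of that point.

Let $T(t)$ be the tangent space of $S_i$ at $\hat u(t)$ and $P(t)$ the orthogonal projector onto it. Put

$$u_k^\pm=\hat u(\hat\tau_k\pm0),\qquad [u]_k=u_k^+-u_k^-,\qquad \rho(t)=\min\{1,\operatorname{dist}(t,\hat\theta)\}.$$

The index $k$ is dropped when it is clear. The letters $c,C$ denote positive constants.

For another solution $(x,u)$ put $\delta x=x-\hat x$, $\delta u=u-\hat u$, $w(t)=\int_{t_0}^t\delta u$, and

$$\varepsilon=|\delta x(t_0)|+\|\delta u\|_1,\qquad \gamma=|\delta x(t_0)|^2+|w(t_1)|^2+\|w\|_2^2,$$

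$$V=\max_{i,j}\{0,\ J(p)-J(\hat p),\ F_i(p),\ |K_j(p)|\}.$$

A *Pontryagin minimum* is a local minimum with respect to $\varepsilon$. A *strong minimum* is a local minimum with respect to $\|\delta x\|_\infty$.

### 2.2. First order necessary optimality conditions

Let $H=\psi f$, $\sigma=\psi B$ and $l=\alpha_0J+\alpha F+\beta K$. Derivatives are evaluated along the reference pair. Denote by $M_0$ the finite-dimensional compact set of multipliers $\lambda=(\mu,\psi)$, $\mu=(\alpha_0,\alpha,\beta)$, such that

$$\alpha_0\ge0,\quad\alpha\ge0,\quad\alpha F(\hat p)=0,\quad|\mu|_1=1,\tag{3}$$

$$\dot\psi=-H_x,\quad\psi(t_0)=-l_{x_0},\quad\psi(t_1)=l_{x_1},\quad\sigma(t)(u-\hat u(t))\ge0\ \ \forall u\in U.\tag{4}$$

For $\lambda\in M_0$, the restriction of $u\mapsto\sigma(t)u$ to $S_i$ has a minimum at $\hat u(t)$. Its Hessian $R_t\ge0$, a quadratic form on $T(t)$, is the *Legendre form*.

Put $W=H_{ux}B$, $G=W-W^\top$ and $G_k=G(\hat\tau_k)$. The matrices $H_{ux}$, $W$, $G$ are Lipschitz on $\Delta$. Differentiation of $\psi B$ shows that $\dot\sigma$ is Lipschitz on each arc and that

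$$\big(\dot\sigma(\hat\tau_k+0)-\dot\sigma(\hat\tau_k-0)\big)y=y^\top G_k[u]_k\qquad(y\in\mathbb R^m).\tag{5}$$

Hence $D^k=-\dot\sigma(\hat\tau_k\pm0)[u]_k$ is well defined. By (4), $D^k\ge0$.

### 2.3. Regular bang–bang controls

**Definition 2.1** *A multiplier $\lambda\in M_0$ is* regular *if the following holds for some $c>0$.*

*(a) For all $i$, $t\in\Delta_i$ and $u\in U$,*

$$\sigma(t)(u-\hat u(t))\ge c\rho(t)\big(|u-\hat u(t)|^2+\operatorname{dist}(u,S_i)\big).\tag{6}$$

*(b) For each $k$, put $g_k(u)=\sigma(\hat\tau_k)(u-u_k^\pm)$ and $U_k=\{u\in U\mid g_k(u)=0\}$. Then $g_k\ge c\operatorname{dist}(\cdot,U_k)^2$ on $U$. Moreover, each of the points $u_k^\pm$ is the centre of a chart with $v=(v',v'')$, $\nu=(\nu',\nu'')$, $\nu'\in\mathbb R$, such that $\{\nu'\ge0,\ \nu''=0\}\subset\mathcal C\subset\{\nu'\ge0\}$ and, on $U$ near that point,*

$$c(|v''|^2+|\nu''|)\le g_k\le c^{-1}(|v''|^2+|\nu''|).\tag{7}$$

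Any of $v',v'',\nu''$ may be absent. The definition covers the following cases.

- *$U$ is a polyhedron and $\hat u$ takes values in its vertices.* It suffices that all $D^k>0$ and that $\operatorname{Argmin}_U\sigma(t)u=[\hat u(t-0),\hat u(t+0)]$ for all $t$. These are the hypotheses of Osmolovskii and Maurer (2005). By convexity, the inequality $\sigma\delta u\ge c\rho|\delta u|$ need only be checked at the vertices, and (7) holds in linear coordinates.
- *$U$ is the unit ball, $m\ge2$.* It suffices that $\sigma\ne0$ off $\hat\theta$ and that all $D^k>0$. Indeed, $2\sigma\delta u=|\sigma|(|\delta u|^2+1-|u|^2)$ and $\sigma(\hat\tau_k)=0$. Here $U_k=U$ and $R_t(y,y)=|\sigma(t)||y|^2$.
- *$U$ is a product of such sets.* It suffices that these conditions hold in each factor and that one factor switches at a time.

Let $\lambda^*$ be regular, with switching function $\sigma^*$. Denote by $N_k$ the linear space parallel to the affine hull of the face $U_k$. By (7), this face is given near $u_k^\pm$ by $v''=0$, $\nu''=0$, $\nu'\ge0$. Its relative boundary therefore has at $u_k^\pm$ a tangent space $T_k^\pm\subset T(\hat\tau_k\pm0)$ of codimension one in $N_k$. Put

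$$q_t(y)=\rho(t)|y|^2+\operatorname{dist}(y,T_k^\pm)^2,$$

where $\hat\tau_k$ is the switching point nearest to $t$ and $\pm$ is the sign of $t-\hat\tau_k$. If $s=0$, put $q_t(y)=|y|^2$.

**Proposition 2.1** *Let a regular multiplier exist. Then $N_k=T_k^\pm\oplus\mathbb R[u]_k$. Define linear forms $\xi_k^\pm$ on $N_k$ by $\xi_k^\pm|_{T_k^\pm}=0$ and $\xi_k^\pm([u]_k)=1$. For $u\in U_k$,*

$$\phi^-(u):=\xi^-(u-u^-)\ge c|u-u^-|^2,\qquad\phi^+(u):=\xi^+(u^+-u)\ge c|u-u^+|^2.\tag{8}$$

*For every $\lambda\in M_0$, $y\in N_k$ and small $\pm(t-\hat\tau_k)\ge0$,*

$$\sigma(t)y=-D^k(t-\hat\tau_k)\,\xi_k^\pm(y)+O(\rho^2|y|).\tag{9}$$

*Finally, $D^k>0$ for regular $\lambda$, and on $T(t)$*

$$R_t\le Cq_t\ \text{ for }\lambda\in M_0,\qquad R_t\ge cq_t\ \text{ for regular }\lambda.\tag{10}$$

*Proof.* Let $\lambda\in M_0$ satisfy $\sigma(\hat\tau_k)N_k=0$, as $\lambda^*$ does. Since $\sigma(t)(u^\pm-\hat u(t))=O(\rho^2)$, for $u\in U_k$ we have

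$$\sigma(t)(u-\hat u(t))=(t-\hat\tau_k)\,\dot\sigma(\hat\tau_k\pm0)(u-u^\pm)+O(\rho^2).$$

Thus $\pm\dot\sigma(\hat\tau_k\pm0)(u-u^\pm)\ge0$ on $U_k$, and so $\dot\sigma(\hat\tau_k\pm0)$ vanishes on $T_k^\pm$. For $\lambda^*$, (6) improves the lower bound to $c|u-u^\pm|^2$. This gives $D^k>0$, $[u]\notin T_k^\pm$ and (8).

For any $\lambda\in M_0$, the vector $\sigma(\hat\tau_k)$ annihilates $T_k^\pm$ and $[u]$, hence $N_k$. The preceding argument therefore applies and gives (9). In particular, all regular multipliers define the same faces $U_k$.

Near $\hat\tau_k$, give tangent vectors the components $(y',y'')$ of the chart in (b). Then $q_t(y)$ is comparable to $\rho|y'|^2+|y''|^2$. The matrix of $R_t$ is Lipschitz in $t$ and positive semidefinite. At $\hat\tau_k$ only its $y''$-block can be nonzero, and for regular $\lambda$ this block is positive definite by (7). For regular $\lambda$, (6) also gives $R_t(y,y)\ge c\rho|y|^2$ on all of $\Delta$. These facts imply (10). ∎

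For any $\lambda\in M_0$, the function $g_k$ is nonnegative on $U$ and vanishes on $U_k$. In the charts of $\lambda^*$, Taylor's formula on $\{\nu'\ge0\}$ thus gives

$$g_k=\langle b_1v'',v''\rangle+\langle b_2,\nu''\rangle\tag{11}$$

with smooth $b_1(v,\nu)$, $b_2(v,\nu)$ depending linearly on $\lambda$. Consequently, $\kappa\lambda^*+\lambda$ is regular, after normalization, for every $\kappa>0$.

If no regular multiplier exists, we put $T_k^\pm=\{0\}$, $N_k=\mathbb R[u]_k$ and $\xi_k^\pm([u]_k)=1$. Then (9) holds by the definition of $D^k$.

## 3. Critical cone and quadratic form

### 3.1. Critical cone

Let $\mathcal Z$ be the space of triples $\bar z=(\bar x_0,\bar u,\bar\eta)$ with $\bar x_0\in\mathbb R^n$, $\bar u\in L^\infty$, $\bar u(t)\in T(t)$, and $\bar\eta_k\in N_k$. Define $\bar x$ by

$$\dot{\bar x}=f_x\bar x+B\bar u,\qquad\bar x(t_0)=\bar x_0,\qquad\bar x(\hat\tau_k+0)-\bar x(\hat\tau_k-0)=B(\hat\tau_k)\bar\eta_k.\tag{12}$$

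Put $\bar p=(\bar x(t_0),\bar x(t_1))$, $\bar w(t)=\int_{t_0}^t\bar u+\sum_{\hat\tau_k<t}\bar\eta_k$, and

$$\bar\gamma(\bar z)=|\bar x_0|^2+|\bar w(t_1)|^2+\|\bar w\|_2^2,\qquad\|\bar z\|^2=\bar\gamma(\bar z)+\int_\Delta q_t(\bar u)\,dt.$$

The *critical cone* $\mathcal K\subset\mathcal Z$ is defined by

$$J'(\hat p)\bar p\le0,\qquad F_i'(\hat p)\bar p\le0\ \text{ if }F_i(\hat p)=0,\qquad K'(\hat p)\bar p=0.\tag{13}$$

### 3.2. Quadratic form

Let $\bar x^k_{\rm av}$ be the mean of the one-sided limits of $\bar x$ at $\hat\tau_k$. For $\lambda\in M_0$ put

$$Q(\lambda,\bar z)=\langle l_{pp}\bar p,\bar p\rangle+\int_\Delta\big(\langle H_{xx}\bar x,\bar x\rangle+2\bar u^\top H_{ux}\bar x\big)dt+2\sum_k\bar\eta_k^\top H_{ux}(\hat\tau_k)\bar x^k_{\rm av},\tag{14}$$

$$\Omega(\lambda,\bar z)=Q(\lambda,\bar z)+\int_\Delta R_t(\bar u,\bar u)\,dt+\sum_kD^k\,\xi_k^-(\bar\eta_k)\,\xi_k^+(\bar\eta_k).\tag{15}$$

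Both forms are linear in $\lambda$. We shall also use $\bar p$, $\bar\gamma$ and $Q$ for arbitrary $\bar u\in L^1$. They are bounded with respect to the norm $|\bar x_0|+\|\bar u\|_1+|\bar\eta|$.

By (5) and (9), $y^\top G_k[u]=D^k(\xi^-(y)-\xi^+(y))$ for $y\in N_k$. In particular, for $\eta=e+\xi[u]$ with $e\in T_k^-$ and $\xi\in\mathbb R$,

$$D^k\xi^2+\xi\,[u]^\top G_ke=D^k\xi^-(\eta)\xi^+(\eta).\tag{16}$$

Denote by $M$ the set of $\lambda\in M_0$ that satisfy the *Goh condition at the switching times*:

$$e_1^\top G_ke_2=0\qquad\text{for all }e_1,e_2\in T_k^-,\quad k=1,\dots,s.\tag{17}$$

If $\dim N_k\le2$ for all $k$, then $M=M_0$. Since $N_k=T_k^-\oplus\mathbb R[u]$, condition (17) is equivalent to

$$y_1^\top G_ky_2=D^k\big(\xi^-(y_1)\xi^+(y_2)-\xi^+(y_1)\xi^-(y_2)\big)\qquad(y_1,y_2\in N_k).\tag{18}$$

It therefore holds on $T_k^+$ as well.

## 4. Main results

### 4.1. Induced optimization problem

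Let $E$ be a finite-dimensional space of bounded measurable functions $h$ with $h(t)\in T(t)$. The variables are

$$\zeta=(x_0,\tau,e,h)\in\mathbb R^n\times\mathbb R^s\times\prod_kT_k^-\times E,$$

taken near $\hat\zeta=(\hat x(t_0),\hat\tau,0,0)$. Let $\vartheta:\Delta\to\Delta$ be affine on each $\Delta_i$, fix the endpoints, and send $\hat\tau_k$ to $\tau_k$. With $\Pi_i$ the nearest-point projection onto $S_i$, define a control by

$$u(\vartheta(t))=\Pi_i\big(\hat u(t)+(\vartheta(t)-t)\dot{\hat u}(t)+h(t)\big),\qquad t\in\Delta_i.\tag{19}$$

Solve (2) from $x_0$ with this control, and at each $\tau_k$ let the state jump by the time-one flow of the field $B(\tau_k,\cdot)e_k$. Denote the resulting endpoints by $p(\zeta)$. After the change of time $\vartheta$, the right-hand side is $C^2$ in $(x,\zeta)$, uniformly in $t$. Hence $p(\zeta)$ is $C^2$. The *induced problem* $\mathcal P(E)$ is

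$$J(p(\zeta))\to\min,\qquad F(p(\zeta))\le0,\qquad K(p(\zeta))=0.\tag{20}$$

Its Lagrange function is $L(\mu,\zeta)=l(\mu,p(\zeta))$. Its critical cone consists of those $\bar\zeta$ for which $p'(\hat\zeta)\bar\zeta$ satisfies (13). We say that $\bar\zeta=(\bar x_0,\bar\tau,\bar e,\bar h)$ and $\bar z=(\bar x_0,\bar u,\bar\eta)$ *correspond to each other* if

$$\bar u=\bar h,\qquad\bar\eta_k=\bar e_k-\bar\tau_k[u]_k.$$

### 4.2. Second order conditions in the main and induced problems

The first two theorems do not require a regular multiplier.

**Theorem 4.1** *The correspondence maps the critical cone of $\mathcal P(E)$ one-to-one onto $\{\bar z\in\mathcal K\mid\bar u\in E\}$. For every $\lambda=(\mu,\psi)\in M_0$ and all corresponding $\bar\zeta$, $\bar z$, critical or not,*

$$L_\zeta(\mu,\hat\zeta)=0,\qquad\langle L_{\zeta\zeta}(\mu,\hat\zeta)\bar\zeta,\bar\zeta\rangle=\Omega(\lambda,\bar z).$$

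Trajectories with jumps are not admissible in the main problem. They nevertheless yield a necessary condition.

**Theorem 4.2** *Let $(\hat x,\hat u)$ be a Pontryagin minimum. Suppose that $M=M_0$, or that $M_0$ contains no pair of opposite elements. Then $M\ne\emptyset$ and*

$$\max_{\lambda\in M}\Omega(\lambda,\bar z)\ge0\qquad\text{for all }\bar z\in\mathcal K.$$

*Equivalently, $\max_{\lambda\in M}\langle L_{\zeta\zeta}(\mu,\hat\zeta)\bar\zeta,\bar\zeta\rangle\ge0$ on the critical cone of every $\mathcal P(E)$.*

For the sufficient condition we specify $E$. A *mesh* is a finite set $\Sigma\subset\Delta\setminus\hat\theta$ containing $t_0$ and $t_1$. Put $\pi\bar z=(\bar p,\bar w|_\Sigma)$. The mesh is *fine for $\lambda$* if $\Omega(\lambda,\bar z)\ge c\|\bar z\|^2$ on $\ker\pi$ for some $c>0$.

**Proposition 4.1** *Let $\lambda\in M$ be regular. Every mesh with sufficiently small step is fine for $\lambda$. For a fine mesh and each $d\in\pi\mathcal Z$, the form $\Omega(\lambda,\cdot)$ has a unique minimizer $\bar z_\lambda(d)$ on $\{\bar z\in\mathcal Z\mid\pi\bar z=d\}$, and it depends linearly on $d$.*

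These minimizers are the broken Jacobi fields. Their components $\bar u$ form a finite-dimensional space $E_\lambda$. Let $\bar\zeta_\lambda(d)$ be the vector of $\mathcal P(E_\lambda)$ corresponding to $\bar z_\lambda(d)$. Our main result is the following.

**Theorem 4.3** *Suppose that $M$ contains a regular multiplier $\lambda^*$. Then the following conditions are equivalent.*

*$(\mathcal B)$ There is $c>0$ such that $\max_{\lambda\in M}\Omega(\lambda,\bar z)\ge c\bar\gamma(\bar z)$ for all $\bar z\in\mathcal K$.*

*$(\mathcal B_0)$ There is a mesh, fine for $\lambda^*$, with the following property. For each nonzero $d$ in the finite-dimensional cone $\pi\mathcal K$, there is a regular $\lambda=(\mu,\psi)\in M$ for which the mesh is fine and*

$$\langle L_{\zeta\zeta}(\mu,\hat\zeta)\bar\zeta_\lambda(d),\bar\zeta_\lambda(d)\rangle>0.$$

*$(\mathcal G)$ There is $c>0$ such that $V\ge c\gamma$ for all solutions of (2) with sufficiently small $\|\delta x\|_\infty$.*

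*If they hold, then $(\hat x,\hat u)$ is a strict strong minimum, and all other solutions of (2) with small $\|\delta x\|_\infty$ satisfy*

$$V\ge c\,\varepsilon^2/|\log\varepsilon|.\tag{21}$$

*The logarithm can be omitted if and only if all faces $U_k$ are segments.*

In particular, if $M=\{\lambda^*\}$ and the mesh is fine, the three conditions are equivalent to the classical second order sufficient condition for the single finite-dimensional problem $\mathcal P(E_{\lambda^*})$ with this multiplier.

### 4.3. Polyhedra, variable time intervals, unessential variables

Let $U$ be a polyhedron and let $\hat u$ take values in its vertices. Then $T(t)$, $T_k^\pm$ and $E$ are trivial, $M=M_0$, and (20) is the problem of Agrachev, Stefani and Zezza. With $\bar\eta_k=\bar\xi_k[u]_k$, (15) is Osmolovskii's form. Since $\mathcal Z$ is finite-dimensional, $(\mathcal B)$ means strict positivity on $\mathcal K\setminus\{0\}$. Thus Theorems 4.1–4.3 contain Theorems 4.4–4.6 of Osmolovskii and Maurer (2005). If their hypotheses (a) and (b) hold with different multipliers, the normalized sum of these is regular.

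A problem on a variable interval takes the form (1), (2) with the states $(x,t,\upsilon)$ and the dynamics $(\upsilon f,\upsilon,0)$, where $\hat\upsilon=1$. This does not change $\sigma$, $R_t$, $G_k$ or $D^k$, and it adds the initial and final times to the variables of (20). The polyhedral form for variable time is obtained by the same substitution (Osmolovskii and Maurer, 2005, Section 3.4).

The definition of a strong minimum in that paper asks only for closeness of the initial values of *unessential* state components. These are components on which $f$ does not depend and in which $J,F,K$ are jointly affine. Theorem 4.3 gives this stronger conclusion too. Along an admissible sequence converging in that sense with $J(p)\le J(\hat p)$, the unessential components stay bounded. Therefore, for $\lambda^*$,

$$\int\sigma^*\delta u\,dt=l_p(p-\hat p)+o(1)=l(p)-l(\hat p)+o(1)\le o(1).$$

By (6), $\varepsilon\to0$, so all state components converge uniformly.

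## 5. Proofs

We use three standard facts.

- *Second order necessary condition* (Levitin, Milyutin and Osmolovskii, 1978). At a local minimum of a finite-dimensional $C^2$ problem with equality and inequality constraints, each critical direction admits a nonzero Fritz John multiplier for which the Hessian of the Lagrange function is nonnegative in that direction.
- *Minimax theorem* (Fan, 1953). Let a function on a product of two convex sets, the first compact, be continuous and affine in the first variable and convex in the second. Then $\max\inf=\inf\max$.
- *Hoffman's lemma* (1952). In finite dimensions, the distance to a polyhedral cone is at most a constant times the violation of its defining relations.

### 5.1. Auxiliary estimates

The function $\tilde x=\bar x-B\bar w$ is continuous and satisfies $\dot{\tilde x}=f_x\tilde x+(f_xB-\dot B)\bar w$. Hence

$$\|\tilde x\|_\infty+\|\dot{\tilde x}\|_2+\|\bar x\|_2+|\bar p|\le C\bar\gamma^{1/2}.\tag{22}$$

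**Lemma 5.1** *Let $u$ be a bounded control, not necessarily with values in $U$, and let $z=(\delta x(t_0),\delta u,0)$. As $\varepsilon\to0$, we have $p-\hat p=\bar p(z)+O(\varepsilon^2)$ and, uniformly in $\lambda\in M_0$,*

$$l(p)-l(\hat p)=\int_\Delta\sigma\delta u\,dt+\tfrac12Q(\lambda,z)+o(\gamma)+O(\varepsilon^3).\tag{23}$$

*Proof.* Gronwall's inequality gives $\|\delta x\|_\infty\le C\varepsilon$ and $\|\delta x-\bar x\|_\infty\le C\varepsilon^2$. By (4),

$$l_p(p-\hat p)=\int\frac d{dt}(\psi\delta x)\,dt=\int\Big(\sigma\delta u+\tfrac12\langle H_{xx}\delta x,\delta x\rangle+\delta u^\top H_{ux}\delta x+o(|\delta x|^2)+O(|\delta u||\delta x|^2)\Big)dt.$$

Insert this into the second order expansion of $l$, replace $\delta x$ by $\bar x$, and use (22). ∎

**Lemma 5.2** *Let $y_k\in L^1$ be supported in $I_k=[\hat\tau_k-r,\hat\tau_k+r]$, with $r$ small. Put*

$$z^1=\Big(\bar x_0,\ \bar u+\sum y_k,\ \bar\eta\Big),\qquad z^2=\Big(\bar x_0,\ \bar u,\ \big(\bar\eta_k+\textstyle\int y_k\big)_k\Big),$$

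*and $\ell=|\bar x_0|+\|\bar u\|_1+|\bar\eta|+\sum\|y_k\|_1$. Then $|\bar p(z^1)-\bar p(z^2)|\le Cr\ell$. Up to an error $O(r\ell^2+\ell\sum\int_{I_k}|\bar u|)$, the difference $Q(\lambda,z^1)-Q(\lambda,z^2)$ equals*

$$\sum_k\Big(\iint_{t'<t}y_k(t)^\top G_ky_k(t')\,dt'dt+\bar\eta_k^\top G_k\int\operatorname{sgn}(\hat\tau_k-t)\,y_k(t)\,dt\Big).\tag{24}$$

*Proof.* Both states are $O(\ell)$. By variation of constants they differ by $O(r\ell)$ outside the intervals $I_k$. So only the terms of (14) with a factor $y_k$ or $\bar\eta_k$ matter.

On $I_k$ we may freeze $B$ and $H_{ux}$. There each state equals a common constant plus $B(\hat\tau_k)$ times the mass of $y_k$ and of the impulse accumulated so far, up to $O(r\ell+\int_{I_k}|\bar u|)$. The constant and the symmetric part of $W(\hat\tau_k)$ give contributions that depend only on the total mass, so they cancel in the difference. The antisymmetric part $G_k/2$ contributes (24) for $z^1$ and zero for $z^2$. ∎

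**Lemma 5.3** *Let a regular multiplier exist. For $\lambda\in M$ and $\bar z\in\mathcal Z$,*

$$\Big|\Omega(\lambda,\bar z)-\int R_t(\bar u,\bar u)\,dt\Big|\le C\|\bar z\|\,\bar\gamma^{1/2}.\tag{25}$$

*Consequently $|\Omega|\le C\|\bar z\|^2$ and, for regular $\lambda\in M$,*

$$\Omega(\lambda,\bar z)\ge c\|\bar z\|^2-C\bar\gamma.\tag{26}$$

*Proof.* Substitute $\bar x=B\bar w+\tilde x$ and integrate $\int(d\bar w)^\top H_{ux}\tilde x$ by parts. By (22), up to $O(\bar\gamma)$ the difference in (25) is

$$2\int\bar u^\top W\bar w\,dt+\sum_k\Big(2\bar\eta_k^\top W(\hat\tau_k)\bar w^k_{\rm av}+D^k\xi^-(\bar\eta_k)\xi^+(\bar\eta_k)\Big).\tag{27}$$

Extend $\xi_k^\pm$ linearly to $\mathbb R^m$. By (18), the bilinear form

$$y_1^\top W(\hat\tau_k)y_2-\tfrac12D^k\big(\xi^-(y_1)\xi^+(y_2)-\xi^+(y_1)\xi^-(y_2)\big)$$

is symmetric on $N_k\times N_k$. Hence it agrees on $N_k\times\mathbb R^m$ with a symmetric form $\Lambda_k$ on $\mathbb R^m$. The symmetric forms

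$$\Lambda_k^\pm(y_1,y_2)=\Lambda_k(y_1,y_2)\pm\tfrac12D^k\big(\xi^-(y_1)\xi^+(y_2)+\xi^+(y_1)\xi^-(y_2)\big)$$

agree with $y_1^\top W(\hat\tau_k)y_2$ on $T_k^\pm\times\mathbb R^m$.

Let $\Lambda(t)$ be affine on each arc, with one-sided limits $\Lambda_k^\pm$, and zero at $t_0$ and $t_1$. Then $|\bar u^\top W\bar w-\Lambda(\bar u,\bar w)|\le Cq_t(\bar u)^{1/2}|\bar w|$. Up to an error allowed in (25), the integral term in (27) is therefore minus the sum of the jumps of $\Lambda(\bar w,\bar w)$.

Put $X=\xi_k^-(\bar w)$ and $Y=\xi_k^+(\bar w)$, with one-sided limits $X^\pm,Y^\pm$ at $\hat\tau_k$. The jump of $\Lambda(\bar w,\bar w)$ and the $k$-th summand of (27) are, respectively,

$$2\Lambda_k(\bar\eta_k,\bar w^k_{\rm av})+D^k(X^+Y^++X^-Y^-),$$

$$2\Lambda_k(\bar\eta_k,\bar w^k_{\rm av})+D^k(X^+Y^++X^-Y^--2X^-Y^+).$$

Only $-2D^kX^-Y^+$ remains. On the arc to the left of $\hat\tau_k$ we have $|\dot X|\le Cq_t(\bar u)^{1/2}$, because $\xi_k^-$ vanishes on $T_k^-$. With norms taken on that arc,

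$$|X^-|^2\le C\|X\|_2(\|X\|_2+\|\dot X\|_2)\le C\bar\gamma^{1/2}\|\bar z\|.$$

The same argument on the right bounds $|Y^+|^2$. This proves (25). The consequences follow from (10). ∎

**Lemma 5.4** *Let $\lambda^*$ be regular and $0<\kappa\le1$. There is a bounded Borel function $y=y(t,u)\in T(t)$ on $\Delta\times U$ such that, with $\delta u=u-\hat u(t)$, for all $\lambda\in M_0$,*

$$\sigma\delta u\ge\tfrac12R_t(y,y)-\kappa\,\sigma^*\delta u,\qquad\rho\,|\delta u-y|\le C_\kappa\,\sigma^*\delta u.\tag{28}$$

*Proof.* By compactness we may work near one point of a closed arc, in one chart. Fix a small $\delta>0$. If $|\delta u|\ge\delta$, take $y=0$ and use (6).

Otherwise write $\hat u(t)=\Phi(\hat v,0)$ and $u=\Phi(\hat v+h,\nu)$, and take $y=\Phi_v(\hat v,0)h$. Then $|\delta u-y|\le C(|h|^2+|\nu|)$, while (6) gives $\rho(|h|^2+|\nu|)\le C\sigma^*\delta u$. This proves the second inequality. By Taylor's formula,

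$$\sigma\delta u=\tfrac12R_t(y,y)+\sigma\Phi_\nu(\hat v,0)\nu+\mathcal R,\qquad|\mathcal R|\le C\delta(|h|^2+|\nu|).\tag{29}$$

The middle term is nonnegative by (4). Away from $\hat\theta$, the first inequality follows for small $\delta$.

Near $\hat\tau_k$ use the chart of Definition 2.1(b). There $\sigma(t)-\sigma(\hat\tau_k)$ and $\hat v$ are $O(\rho)$. By (11), the function expanded in (29) is the sum of $\langle b_1h'',h''\rangle+\langle b_2,\nu''\rangle$ and a function whose derivatives are $O(\rho)$. Estimating the remainders separately, we get

$$|\mathcal R|\le C\delta\omega,\qquad\omega=|h''|^2+|\nu''|+\rho(|h|^2+|\nu|).$$

For $\lambda^*$, (7) shows that the first two terms on the right of (29) add up to at least $c(|h''|^2+|\nu''|)-C\rho(|h|^2+|\nu|)$. Hence $\omega\le C\sigma^*\delta u+C\delta\omega$. For small $\delta$ this gives $|\mathcal R|\le\kappa\sigma^*\delta u$ for all $\lambda\in M_0$. ∎

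### 5.2. Proof of Theorem 4.1

We show that, as $\kappa\downarrow0$,

$$p(\hat\zeta+\kappa\bar\zeta)=\hat p+\kappa\bar p+o(\kappa),\qquad L(\mu,\hat\zeta+\kappa\bar\zeta)=L(\mu,\hat\zeta)+\tfrac12\kappa^2\Omega(\lambda,\bar z)+o(\kappa^2).\tag{30}$$

Since $p$ is $C^2$, these amount to identities between polynomials in $\bar\zeta$. It suffices to prove them on the open set where all $\xi_k:=-\bar\tau_k$ are positive.

Consider the control (19). Outside the intervals $(\tau_k,\hat\tau_k)$, the points $u(t)$ and $\hat u(t)$ lie in the same $S_i$. There $\delta u/\kappa$ is bounded and tends to $\bar h$ in measure, because $\hat u$ is differentiable almost everywhere and $\bar h\circ\vartheta^{-1}\to\bar h$ in $L^1$. On $(\tau_k,\hat\tau_k)$ we have $\delta u=[u]+O(\kappa)$. We also have $\sigma\delta u=\sigma[u]+O(\kappa^2)$ there, since $\sigma(\hat\tau_k)$ annihilates $T(\hat\tau_k\pm0)$. Therefore

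$$\int\sigma\delta u\,dt=\tfrac12\kappa^2\Big(\int R_t(\bar h,\bar h)\,dt+\sum D^k\xi_k^2\Big)+o(\kappa^2).\tag{31}$$

Replace the jump of the state at $\tau_k$ by adding the pulse $\kappa^{-2}\bar e_k$ to the control on $(\tau_k-\kappa^3,\tau_k)$. This changes $p$ by $O(\kappa^3)$. By (9), it also changes (31) by $O(\kappa^3)$.

Let $y_k$ be the sum of this pulse and of $[u]$ times the indicator of $(\tau_k,\hat\tau_k)$. Then $\|\delta u-\kappa\bar h-\sum y_k\|_1=o(\kappa)$ and $\int y_k=\kappa\bar\eta_k$. The double integral in (24) equals $\kappa^2\xi_k[u]^\top G_k\bar e_k$. Lemmas 5.1 and 5.2, together with (31) and (16), now give (30). The theorem follows, since $N_k=T_k^-\oplus\mathbb R[u]$. ∎

### 5.3. Necessary conditions

Let $\mathcal Z^0$ consist of those $\bar z\in\mathcal Z$ with $\bar\eta_k\in\mathbb R[u]_k$ for all $k$, and let $\mathcal K^0=\mathcal K\cap\mathcal Z^0$. These elements correspond to $\bar e=0$, that is, to true solutions of (2).

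**Lemma 5.5** *Let $M_0\neq\emptyset$, $c_0\ge0$, and $\max_{M_0}\Omega\ge c_0\bar\gamma$ on $\mathcal K^0$. For each $\bar z\in\mathcal K$ there is $\lambda\in\operatorname{co}M_0$ satisfying (17) and $\Omega(\lambda,\bar z)\ge c_0\bar\gamma(\bar z)$.*

*Proof.* If no regular multiplier exists, there is nothing to prove. Otherwise define the pulses

$$\chi_\delta(t)=\frac1{|\log\delta|\,(\hat\tau_k-t)}\quad\text{for }\delta^2<\hat\tau_k-t<\delta,\qquad\chi_\delta=0\text{ elsewhere}.$$

They satisfy $\int\chi_\delta=1$ and $\int\rho\chi_\delta^2=1/|\log\delta|$.

Write $\bar\eta_k=\bar e_k+\xi_k[u]$ with $\bar e_k\in T_k^-$, and choose finitely many pairs $(e_1,e_2)$ in each $T_k^-$. Let $y_k$ be the sum of the consecutive pulses $\chi_\delta,\chi_{\delta^2},\chi_{\delta^4},\dots$ with the following vector coefficients: $e_1,e_2,-e_1,-e_2$ for each pair, and finally $\bar e_k$. Put

$$\bar z^\delta=\Big(\bar x_0,\ \bar u+\sum Py_k,\ (\xi_k[u]_k)_k\Big)\in\mathcal Z^0.$$

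As $\delta\to0$, we have $\|Py_k-y_k\|_1\to0$ and $\int q_t(Py_k)\to0$, while $\|y_k\|_1$ is constant. By Lemma 5.2, (10) and (16),

$$\bar p(\bar z^\delta)\to\bar p(\bar z),\qquad\bar\gamma(\bar z^\delta)\to\bar\gamma(\bar z),\qquad\Omega(\lambda,\bar z^\delta)\to\Omega(\lambda,\bar z)+A(\lambda),$$

uniformly on $M_0$. Here $A(\lambda)$ is the sum of $2e_2^\top G_ke_1$ over the chosen pairs.

The space $\bar p(\mathcal Z^0)$ is finite-dimensional, so it contains $\bar p(\bar z)$. Adding to $\bar z^\delta$ a vanishing element of a fixed finite-dimensional subspace of $\mathcal Z^0$, we achieve $\bar p(\bar z^\delta)=\bar p(\bar z)$ without changing the limits. Then $\bar z^\delta\in\mathcal K^0$, and hence

$$\max_{\lambda\in\operatorname{co}M_0}\big(\Omega(\lambda,\bar z)+A(\lambda)\big)\ge c_0\bar\gamma(\bar z).$$

The functions $A$ form a linear space. The minimax theorem gives one $\lambda$ for which the inequality holds for all $A$. Every $A$ must vanish at this $\lambda$, which is (17). ∎

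*Proof of Theorem 4.2.* Let $\bar z\in\mathcal K^0$, $E=\mathbb R\bar u$, and let $\bar\zeta$ correspond to $\bar z$. Choose finitely many controls $u_j$ with values in $U$. In $\mathcal P(E)$ fix $e=0$, and replace the right-hand side $u_\zeta$ of (19) by $u_\zeta+\sum\kappa_j(u_j-u_\zeta)$, with new variables $\kappa_j\ge0$.

This $C^2$ problem has a local minimum at $(\hat\zeta,0)$, and $(\bar\zeta,0)$ is critical. Hence some $\mu$ satisfies (3), $\langle L_{\zeta\zeta}\bar\zeta,\bar\zeta\rangle\ge0$, and the stationarity conditions in $x_0$ and $\kappa_j$. With $\psi$ defined by the adjoint equation and $\psi(t_1)=l_{x_1}$, the latter read

$$\psi(t_0)=-l_{x_0},\qquad\int\sigma(u_j-\hat u)\,dt\ge0.$$

By compactness, one $\mu$ serves all finite families $\{u_j\}$, and it defines an element of $M_0$. By Theorem 4.1, $\max_{M_0}\Omega\ge0$ on $\mathcal K^0$.

Now apply Lemma 5.5 with $c_0=0$. If $M_0$ contains no opposite pair, then $0\notin\operatorname{co}M_0$, and normalization gives an element of $M$. If $M=M_0$ contains an opposite pair, the assertion is trivial. ∎

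*Proof of $(\mathcal G)\Rightarrow(\mathcal B)$.* Let $\Psi$ collect $J-J(\hat p)$, the active $F_i$, and $K$. Near $\hat p$ we have $V=\max_{\mu\in\mathcal M}\mu\Psi$, where $\mathcal M=\{\alpha_0\ge0,\ \alpha\ge0,\ |\mu|_1\le1\}$. For $\bar z\in\mathcal K^0\setminus\{0\}$, Theorem 4.1 gives

$$\Psi(p(\hat\zeta+\kappa\bar\zeta))=\kappa\Psi'\bar p+\tfrac12\kappa^2b+o(\kappa^2),\qquad\mu b=\Omega(\lambda,\bar z)\ \text{ for }\lambda\in M_0.$$

Add $\kappa^2x^1$ to the initial point and $\kappa^2\varrho(u^1-u)$ to the control, where $\varrho\ge0$ and $u^1(t)\in U$. This adds $\kappa^2y+o(\kappa^2)$ to $\Psi$, where

$$y=\Psi'\bar p\big(x^1,\varrho(u^1-\hat u),0\big).$$

These vectors $y$ form a convex cone $\mathcal Y$. Along the modified trajectories $\gamma/\kappa^2\to\bar\gamma(\bar z)$. Since $\mu\Psi'\bar p\le0$ on $\mathcal M$, condition $(\mathcal G)$ gives

$$\max_{\mu\in\mathcal M}\mu(\tfrac12b+y)\ge c\bar\gamma(\bar z)\qquad\text{for all }y\in\mathcal Y.$$

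By the minimax theorem, some $\mu\in\mathcal M$ is nonnegative on $\mathcal Y$ and satisfies $\mu b\ge2c\bar\gamma(\bar z)>0$. Nonnegativity on $\mathcal Y$ is (4). Normalization multiplies $\mu$ by a factor at least one, so $\max_{M_0}\Omega\ge2c\bar\gamma$ on $\mathcal K^0$. Lemma 5.5 and a second normalization give $(\mathcal B)$. ∎

*Necessity of the logarithm.* Suppose that $V\ge c\varepsilon^2$. The same argument gives $\max_{M_0}\Omega\ge2c\|\bar u\|_1^2$ on $\mathcal K^0$. If some $U_k$ is not a segment, choose $0\ne e\in T_k^-$ and apply the construction of Lemma 5.5 to $\bar z=0$ and the pair $(e,e)$. Then $\Omega\to0$ while $\|\bar u\|_1\to4|e|$, a contradiction.

### 5.4. Sufficient conditions

We prove that $(\mathcal B)$ implies $(\mathcal G)$ and (21). Strict strong minimality follows, since an admissible pair with $J(p)\le J(\hat p)$ has $V=0$.

Integration of $\frac d{dt}(\psi^*\delta x)$ gives $\int\sigma^*\delta u\le C\|\delta x\|_\infty$. By (6), $\varepsilon\to0$ as $\|\delta x\|_\infty\to0$. Since $\gamma\le C\varepsilon^2$, we may assume $V\le\varepsilon^2$ and $\varepsilon>0$. For all $\lambda\in M_0$ we have $l(p)-l(\hat p)\le V$. Hence (23) gives

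$$\int_\Delta\sigma^*\delta u\,dt\le C\varepsilon^2.\tag{32}$$

Fix $\kappa\in(0,1]$, to be chosen in Step 4. Put

$$r=\varepsilon^{3/4},\qquad I_k=[\hat\tau_k-r,\hat\tau_k+r],\qquad\mathcal O=\Delta\setminus\bigcup I_k.$$

**Step 1: an element of $\mathcal Z$.** Put $\bar u(t)=y(t,u(t))$ on $\mathcal O$, with $y$ from Lemma 5.4, and $\bar u=0$ elsewhere. By (28) and (32), $\int_{\mathcal O}|\delta u-\bar u|\le C\varepsilon^2/r=C\varepsilon^{5/4}$.

On $I_k$, let $u^k(t)$ be the point of $U_k$ nearest to $u(t)$. By (4) and Definition 2.1(b),

$$\sigma^*\delta u\ge\sigma^*(t)(u-u^k)\ge c|u-u^k|^2-Cr|u-u^k|.$$

Thus $\int_{I_k}|u-u^k|^2\le C(\varepsilon^2+r^3)$, and so $\int_{I_k}|u-u^k|\le C\varepsilon^{11/8}$.

Define $y_k=u^k-u_k^\pm$ on $I_k$, with the sign of $t-\hat\tau_k$, and $y_k=0$ elsewhere. Its values lie in $N_k$. Put $\bar\eta_k=\int y_k$ and $\bar z=(\delta x(t_0),\bar u,\bar\eta)\in\mathcal Z$. Then

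$$\Big\|\delta u-\bar u-\sum y_k\Big\|_1\le C\varepsilon^{5/4},\qquad|p-\hat p-\bar p(\bar z)|\le C\varepsilon^{5/4},\qquad\gamma\le2\bar\gamma(\bar z)+C\varepsilon^{5/2}.\tag{33}$$

The second estimate uses Lemmas 5.1 and 5.2. For the third, $w-\bar w$ is $O(\varepsilon^{5/4})$ on $\mathcal O$ and $O(\varepsilon)$ on each $I_k$.

**Step 2: the contribution of a switching.** Let $\lambda\in M$. On $I_k$,

$$\sigma\delta u=\sigma y_k+\sigma(u-u^k)+\sigma(u^\pm-\hat u).$$

The last term is nonnegative. The middle term is at least $-Cr|u-u^k|$, because $u^k$ minimizes $\sigma(\hat\tau_k)u$ on $U$. By (9),

$$\int_{I_k}\sigma\delta u\,dt\ge-D^k\int_{I_k}(t-\hat\tau_k)\xi^\pm(y_k)\,dt-C\varepsilon^{17/8}.$$

Abbreviate $\phi^\pm(t)=\phi^\pm(u^k(t))$. Then

$$\phi^-=\xi^-(y_k)+1_{\{t>\hat\tau_k\}},\qquad\phi^+=-\xi^+(y_k)+1_{\{t<\hat\tau_k\}}.$$

With all integrals taken in $I_k$, define

$$A_k=\iint_{t'<t}\phi^-(t')\phi^+(t)\,dt'dt.$$

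By (8), $A_k\ge0$. Multiplying out, we obtain

$$A_k=-\int(t-\hat\tau_k)\xi^\pm(y_k)\,dt-\iint_{t'<t}\xi^-(y_k(t'))\,\xi^+(y_k(t))\,dt'dt.$$

Together with (18), this gives the identity

$$-D^k\int(t-\hat\tau_k)\xi^\pm(y_k)\,dt+\frac12\iint_{t'<t}y_k(t)^\top G_ky_k(t')\,dt'dt=D^kA_k+\frac12D^k\xi^-(\bar\eta_k)\xi^+(\bar\eta_k).$$

Lemmas 5.1 and 5.2 and (33) now show that, uniformly in $\lambda\in M$,

$$V\ge\tfrac12\Omega(\lambda,\bar z)+\int_{\mathcal O}\big(\sigma\delta u-\tfrac12R_t(\bar u,\bar u)\big)dt+\sum D^kA_k-o(\gamma)-C\varepsilon^{17/8}.\tag{34}$$

**Step 3: the errors are negligible.** Put

$$\Gamma=\bar\gamma(\bar z)+\int_{\mathcal O}\sigma^*\delta u\,dt+\sum A_k.$$

By (10) and (28) for $\lambda^*$, we have $\|\bar z\|^2\le C\Gamma$, with $C$ independent of $\kappa$. We claim that

$$\varepsilon^2\le C|\log\varepsilon|\,\Gamma.\tag{35}$$

The Cauchy–Schwarz inequality gives $\|\bar u\|_1^2\le\|\bar z\|^2\int_{\mathcal O}\rho^{-1}\le C|\log\varepsilon|\Gamma$. Also $|\bar\eta|\le C(\|\bar w\|_2+\|\bar u\|_1)$. By (33), it remains to estimate $\|y_k\|_1$.

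Choose $t^*\in I_k$ with $\int_{t<t^*}\phi^-=\int_{t>t^*}\phi^+$. By (8), $\phi^-+\phi^+\ge c$. Hence, for $t'<t^*$,

$$\int_{t>t'}\phi^+=\int_{t'}^{t^*}\phi^++\int_{t<t^*}\phi^-\ge c(t^*-t').$$

In the same way, $\int_{t'<t}\phi^-\ge c(t-t^*)$ for $t>t^*$. Let $y_k^*=u^k-u^\pm$, now with the sign of $t-t^*$. The two bounds and (8) give

$$A_k\ge c\int_{I_k}|t-t^*|\,|y_k^*|^2\,dt.\tag{36}$$

Splitting $I_k$ at $|t-t^*|=\varepsilon^2$, we get $\|y_k^*\|_1\le C\varepsilon^2+C(|\log\varepsilon|A_k)^{1/2}$. The function $y_k-y_k^*$ is constant between $t^*$ and $\hat\tau_k$ and vanishes elsewhere. Its $L^1$ norm is thus the modulus of its integral, and so $\|y_k\|_1\le|\bar\eta_k|+2\|y_k^*\|_1$. This proves (35).

If all $U_k$ are segments, then $q_t(y)\ge|y|^2$, and (36) holds with $|y_k^*|$ in place of its square. Since $y_k^*$ is bounded, this gives $A_k\ge c\|y_k^*\|_1^2$. In that case (35) holds without the logarithm.

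By (35) and (33), $\varepsilon^{17/8}=o(\Gamma)$ and $\gamma\le C\Gamma$. The last two terms of (34) are therefore $o(\Gamma)$.

**Step 4: conclusion.** Take $\lambda=\lambda^*$ in (34). By (25) and $D^k>0$,

$$V\ge c_1\Gamma-C_1\bar\gamma(\bar z)-o(\Gamma).$$

By (33) and $V\le\varepsilon^2$, the vector $\bar p(\bar z)$ violates (13) by at most $C\varepsilon^{5/4}$. Apply Hoffman's lemma in $\bar p(\mathcal Z)$ and a fixed linear right inverse of $\bar p$. This gives an element of $\mathcal K$ at distance $O(\varepsilon^{5/4})=o(\Gamma^{1/2})$ from $\bar z$. For this element choose $\lambda\in M$ by $(\mathcal B)$. Then (34), (28) and the boundedness of $\Omega$ yield

$$V\ge c_2\bar\gamma(\bar z)-\kappa\Gamma-o(\Gamma).$$

The constants $c_1,C_1,c_2$ do not depend on $\kappa$. Choose $\kappa<c_1c_2/C_1$ and eliminate $\bar\gamma(\bar z)$ from the two inequalities. We obtain $V\ge c\Gamma$ for small $\varepsilon$. This proves $(\mathcal G)$ and (21), the latter without the logarithm when all $U_k$ are segments. ∎

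### 5.5. Finite-dimensional reduction

*Proof of Proposition 4.1.* Within an arc, $|\bar w(t)-\bar w(t')|^2\le\|\bar z\|^2\,|\int_{t'}^t\rho^{-1}|$. Hence

$$|\bar w(t)|^2\le C\big(1+|\log\rho(t)|\big)\|\bar z\|^2.\tag{37}$$

If $\pi\bar z=0$ and the mesh has a small step $\delta$, then also $|\bar w|^2\le2\delta\rho^{-1}\|\bar z\|^2$ wherever $\rho\ge2\delta$. So $\bar\gamma\le C\delta|\log\delta|\,\|\bar z\|^2$ on $\ker\pi$. The first assertion follows from (26).

Let $\mathcal H$ be the Hilbert completion of $\mathcal Z$. Both $\Omega$ and $\pi$ extend continuously to it. Its elements are pairs $(\bar x_0,\bar w)$, where $\bar w$ is locally absolutely continuous off $\hat\theta$ with derivative $\bar u(t)\in T(t)$. Near $\hat\tau_k$, the class of $\bar w$ modulo $N_k$ is continuous, because the norm controls its derivative in $L^2$. Thus an element of $\mathcal H$ lies in $\mathcal Z$ as soon as $\bar u$ is bounded.

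For a fine mesh there is a unique minimizer $\bar z\in\mathcal H$ with $\pi\bar z=d$. It is linear in $d$ and $\Omega$-orthogonal to $\ker\pi$. We must show that its component $\bar u$ is bounded.

Take test elements $\bar z^1=(0,\bar u^1,0)$ with $\bar u^1$ vanishing near $\hat\theta$. Polarize (15), substitute $\bar x=B\bar w+\tilde x$, and integrate $\int(d\bar w)^\top H_{ux}\bar x^1$ by parts. The resulting formula extends to $\bar z\in\mathcal H$ by continuity. It gives the bilinear form as

$$\int\Big(R_t(\bar u,\bar u^1)+(\bar u^1)^\top(G\bar w+H_{ux}\tilde x)+a_1\bar x^1\Big)dt+a_2\bar x^1(t_1),$$

with a row vector $a_2$ and $|a_1(t)|\le C(1+|\bar w(t)|)$. By orthogonality, this equals a linear function of $\pi\bar z^1$. Expressing $\bar x^1$ and $\bar w^1$ through $\bar u^1$, we obtain the Jacobi equation

$$R_t(\bar u,y)=-y^\top(G\bar w+g)\qquad\text{for }y\in T(t).\tag{38}$$

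Here $g$ is absolutely continuous between mesh points, and $|\dot g|\le C(1+|\bar w|)$. By (10), $\bar u$ is bounded away from $\hat\theta$.

Consider one side of $\hat\tau_k$. In the chart of Definition 2.1(b), let $(y',y'')$ be the components of $\bar u$, and $(b',b'')$ those of the right-hand side of (38). All blocks of $R_t$ except the $y''$-block are $O(\rho)$, and $R_t\ge c\operatorname{diag}(\rho,1)$. Block elimination gives

$$\rho|y'|\le C(|b'|+\rho|b''|),\qquad|y''|\le C(|b'|+|b''|),\qquad|b'|\le C\rho|\bar u|.\tag{39}$$

Suppose that $\bar w=O(\rho^{-\kappa})$, where $\kappa=1/2$ or $\kappa=0$. Then $\operatorname{dist}(\bar u,T_k^\pm)=O(\rho^{-\kappa})$ by (39). Hence $g$ and the class of $\bar w$ modulo $T_k^\pm$ have one-sided limits at $\hat\tau_k$, approached with error $O(\rho^{1-\kappa})$.

By (18), for $e\in T_k^\pm$ the number $e^\top G_k\bar w$ depends only on that class. Therefore $b'=b_0'+O(\rho^{1-\kappa})$ with a constant $b_0'$. The last inequality in (39) gives $\int|b'|^2/\rho<\infty$, so $b_0'=0$. The first two then give $\bar u=O(\rho^{-\kappa})$.

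By (37), this argument applies with $\kappa=1/2$. Thus $\bar u$ is integrable and $\bar w$ is bounded. Applying it again with $\kappa=0$ shows that $\bar u$ is bounded. ∎

*Proof of $(\mathcal B)\Rightarrow(\mathcal B_0)$.* Put $M'=\kappa\lambda^*+\operatorname{co}M$. For small $\kappa>0$, $(\mathcal B)$ and (26) give $\max_{M'}\Omega\ge c\|\bar z\|^2$ on $\mathcal K$. By (25), estimate (26) holds uniformly on $M'$. Hence one mesh is fine for $\lambda^*$ and for all elements of $M'$.

Let $0\ne d\in\pi\mathcal K$. The affine space $\{\pi\bar z=d\}$ lies in $\mathcal K$. On it each $\Omega(\lambda,\cdot)$, $\lambda\in M'$, is convex, and $\max_{M'}\Omega\ge c|d|^2$. The minimax theorem gives one $\lambda\in M'$ with $\Omega(\lambda,\cdot)\ge c|d|^2$ on this space. After normalization, $\lambda$ is a regular element of $M$, by the remark after (11). Theorem 4.1 now gives $(\mathcal B_0)$. ∎

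*Proof of $(\mathcal B_0)\Rightarrow(\mathcal B)$.* The cone $\pi\mathcal K$ is polyhedral, hence closed. By compactness and Theorem 4.1, finitely many of the multipliers in $(\mathcal B_0)$ suffice to ensure

$$\max_j\Omega(\lambda_j,\bar z_{\lambda_j}(d))\ge c|d|^2\qquad\text{on }\pi\mathcal K.$$

We include $\lambda^*$ among them. Given $\bar z\in\mathcal K$, put $d=\pi\bar z$ and choose a maximizing $j$. By orthogonality,

$$\Omega(\lambda_j,\bar z)\ge c|d|^2+c\|\bar z-\bar z_{\lambda_j}(d)\|^2\ge c'\|\bar z\|^2.$$

This completes the proof of Theorem 4.3. ∎

## 6. Examples

### 6.1. A problem with a disc

On $[-1,1]$, minimize $x_2(1)+bx_1(1)^2$ subject to

$$\dot x_1=u_2,\qquad\dot x_2=tu_1,\qquad x(-1)=0,\qquad|u|\le1.$$

The control $\hat u=(-\operatorname{sgn}t,0)$ has a unique multiplier, and it is regular. Scaling it to $\alpha_0=1$, we have $\sigma=(t,0)$ and $D^1=2$. On $\mathcal K$, with $\bar\eta=(-2\xi,e)$,

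$$\Omega=2\xi^2+\int_{-1}^1|t|\,\bar u_2^2\,dt+2b\Big(e+\int_{-1}^1\bar u_2\,dt\Big)^2.$$

Moving only the switching time gives the cost $\tau^2-1$, which has a nondegenerate minimum for every $b$. Yet for every $b<0$, the direction $\xi=0$, $\bar u=0$, $e=1$ shows by Theorem 4.2 that $\hat u$ is not a Pontryagin minimum.

For $b>0$, the form $\Omega$ controls $\xi$, $\bar w_2(1)$ and $\int|t|\bar u_2^2$. Integrating from the two endpoints, it also controls $\|\bar w\|_2$. Thus $(\mathcal B)$ holds, and $\hat u$ is a strict strong minimum.

Now take $u_2=\delta/t$ for $\delta\le|t|\le1$, $u_2=0$ elsewhere, and $u_1=-\operatorname{sgn}t\,\sqrt{1-u_2^2}$. Then $V\le2\delta^2|\log\delta|$, while $\varepsilon$ is comparable to $\delta|\log\delta|$. Hence the order in (21) is attained.

### 6.2. Time-optimal control with a ball

Consider the time-optimal problem between fixed points for $\dot x=a(x)+B(x)u$, $|u|\le1$, with $m\ge2$ and $B$ injective. Take a normal extremal with piecewise Lipschitz control and one switching point $\hat\tau_1$. Suppose that $\sigma\ne0$ for $t\ne\hat\tau_1$ and that $D^1>0$. By a *piece* we mean its restriction to an interval containing $\hat\tau_1$ in the interior.

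**Corollary 6.1** *If the form $G_1$ vanishes on the hyperplane orthogonal to $u_1^-$, which is always so for $m=2$, then every sufficiently short piece is a strict strong minimum. Otherwise no piece with a unique normalized multiplier is a Pontryagin minimum.*

*Proof.* Use the substitution of Section 4.3. The second assertion follows from Theorem 4.2, since $M=\emptyset$.

For the first, let $\bar z$ be critical for a piece $[t',t'']$ of length $\delta$. Since $l_p\bar p=0$ and $\alpha_0>0$, the variation of the duration vanishes. Thus $\Omega$ is the fixed-time form, and $\bar x(t')=\bar x(t'')=0$. Extend $\bar u$ by zero to the whole interval of the extremal. This does not change $\Omega$.

Since $B\bar w(t'')=-\tilde x(t'')$ and $B$ is injective, $|\bar w(t'')|\le C\int_{t'}^{t''}|\bar w|$. By (37), $\bar\gamma\le C\delta|\log\delta|\,\|\bar z\|^2$. For small $\delta$, (26) gives $(\mathcal B)$, and Theorem 4.3 applies. ∎

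The multiplier is automatically unique if $n=m+1$, because $\psi(\hat\tau_1)B=0$. For normal extremals and strong local optimality, the corollary thus replaces the special assumptions of Agrachev and Biolo (2019) by one equality, which is also necessary when the multiplier is unique.
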